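\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}

\title{Max-min and Proportional Fairness beyond Polymatroids:\\
Multiple Access with Multi-Antenna Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a polymatroid, the max-min fair and proportional fair allocations
coincide, and they maximize the sum of the $k$ smallest rates for every
$k$. A Gaussian multiple access channel (MAC) with multi-antenna
transmitters has a union of polymatroids as its capacity region, and
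there this property fails. We determine by what factor it can fail. Let
$M$ be the smaller of the number of users and the number of receive
antennas. Under individual power constraints, the worst-case factor is
$2-\Theta(M^{-1/2})$ for max-min fairness and
$(1+o(1))\ln M/\ln\ln M$ for proportional fairness. More generally, let
$K$ users choose inputs to a common monotone function with diminishing
returns. Then the two factors are at most $2$ and
$(1+o(1))\ln K/\ln\ln K$, and both bounds are asymptotically tight. Our
inequality for max-min fairness reduces to the polymatroid theorem when
the users have no choice of input.
\end{abstract}

\section{Introduction}

Two criteria are commonly used to select an operating point in a
capacity region. {\em Max-min fairness} gives absolute priority to the
users with low rates. {\em Proportional fairness}~\cite{Kelly} maximizes
the product of the rates, and is usually regarded as a compromise
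between equity and throughput.

{\em Majorization} gives a stronger requirement. It asks for a single
allocation that maximizes the smallest rate, the sum of the two smallest
rates, and so on up to the sum rate. Shum and Sung~\cite[Theorem~10]{SS}
proved that in a polyhedron defined by a submodular function, the
max-min fair point lies on the dominant face and is majorized by every
point of that face. They deduced that the two criteria agree in the
Gaussian MAC with single-antenna transmitters. The polymatroid statement
goes back to Fujishige~\cite{Fujishige}, Dutta and Ray~\cite{DR} and
Tamir~\cite{Tamir}. Related algorithms for multiuser channels are
in~\cite{MMK}, and the discrete theory is developed in~\cite{FM}.

There is little room for an exact generalization. Schoot
Uiterkamp~\cite{SU} showed that base polyhedra are the only compact
convex sets that have a least majorized element under all scalings and
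shifts. For other sets one studies approximate majorization, as
in~\cite{KRT,GM} and, for persuasion under polymatroid constraints,
in~\cite{BMSZ}. Convexity alone gives weak guarantees. Even the sum rate
of a fair point can be smaller than the optimum by a factor polynomial
in the number of users~\cite{SS,BFT}.

This paper extends the theorem of Shum and Sung to regions in which each
user also chooses its input, for example a covariance matrix or a power
control policy. The two criteria then behave very differently. The
max-min fair point stays within a factor of two of the optimum in every
partial sum, for any number of users and antennas. The proportional fair
point also keeps half of the sum capacity, but it can lose an unbounded
factor in the rate of the weakest user. We find the growth of this
factor, including its leading constant.

Three ideas are taken from earlier work. We bound an optimum by the
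gains from unilateral deviations, as in the factor-two analyses of
greedy algorithms~\cite{FNW} and of utility games~\cite{Vetta}. We
interpolate between nested sets of users by the averaging argument
of~\cite{SS}. The factorial growth behind the $\ln M/\ln\ln M$ law is
familiar from selfish load balancing~\cite{CV}.

Section~\ref{sec:def} defines the fairness criteria, and
Section~\ref{sec:results} states the results for Gaussian channels.
Section~\ref{sec:MAC} introduces the general model and treats the two
criteria in turn. Three supporting results are proved in the Appendix.

\section{Fairness and Approximate Majorization}
\label{sec:def}

Let $\Omega=\{1,\ldots,K\}$ be the set of users, and let
$\cR\subseteq\mathbb{R}_+^K$ be compact and convex. We write
$\vec r(S)=\sum_{i\in S}r_i$.

A point $\vec r^{MM}\in\cR$ is {\em max-min fair} if, whenever
$\vec r\in\cR$ and $r_i>r_i^{MM}$, there is a $j$ with
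$r_j<r_j^{MM}\le r_i^{MM}$. Such a point exists and is
unique~\cite{RLB}. The {\em proportional fair} (PF) point $\vec r^{PF}$
maximizes $\sum_i\ln r_i$. Whenever it is mentioned, we assume that
every user can achieve a positive rate. A positive vector
$\vec r^*\in\cR$ is the PF point if and only if it maximizes the linear
function $\sum_i r_i/r_i^*$ over $\cR$. A point of $\cR$ is {\em Pareto
optimal} if no other point of $\cR$ is at least as large in every
component. Both fair points are Pareto optimal.

Let $\sigma_k(\vec r)$ denote the sum of the $k$ smallest components of
$\vec r$. The {\em fairness factor} $\beta(\vec r^*)$ of a point
$\vec r^*\in\cR$ is the least $\beta\ge1$ such that
\[
 \sigma_k(\vec r)\le\beta\,\sigma_k(\vec r^*)
 \qquad\text{for all }\vec r\in\cR\text{ and }k=1,\ldots,K.
\]
This is approximate majorization in the sense of~\cite{GM}. The case
$k=1$ concerns the weakest user, and the case $k=K$ concerns the sum
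rate. By~\cite[3.A.8]{MOA}, these inequalities imply
\begin{equation}
 U(\vec r^*)\ge U(\vec r/\beta)\qquad\text{for all }\vec r\in\cR
 \label{eq:utility}
\end{equation}
for every symmetric, nondecreasing and concave function $U$.

A {\em rank function} $g:2^\Omega\to\mathbb{R}_+$ is monotone and
submodular, with $g(\emptyset)=0$. Its {\em polymatroid} is
\[
 \cP(g)=\{\vec r\in\mathbb{R}_+^K:\ \vec r(S)\le g(S)
 \text{ for all }S\subseteq\Omega\}.
\]
The theorem of Shum and Sung says that $\beta(\vec r^{MM})=1$ in
$\cP(g)$. Their statement allows any nonnegative submodular $g$. This
gives the same polyhedra, because $g(S)$ can be replaced by
$\min_{T\supseteq S}g(T)$ for $S\ne\emptyset$, and $g(\emptyset)$
by~$0$.

We use two classical facts.

\begin{lemma}[Edmonds~\cite{Edmonds}]
Let $g$ be a rank function. For any ordering of the users, the vector of
successive increments of $g$ belongs to $\cP(g)$. For
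$\vec w\in\mathbb{R}_+^K$ and $S_t=\{i:w_i>t\}$, the maximum of
$\vec w\cdot\vec r$ over $\cP(g)$ is $\int_0^\infty g(S_t)\,dt$.
\label{lem:greedy}
\end{lemma}

\begin{lemma}[Arrow, Barankin and Blackwell~\cite{ABB}]
Every Pareto optimal point of a compact convex subset of $\mathbb{R}^K$
is a limit of points of the set, each of which maximizes some linear
function with strictly positive coefficients.
\label{lem:ABB}
\end{lemma}

\section{The Fairness Factors of the Gaussian MAC}
\label{sec:results}

Consider a Gaussian MAC with $K$ users and $L$ receive antennas. The
received signal is
\[
 \vec Y=\sum_{i=1}^K H_i\vec X_i+\vec Z .
\]
The real matrices $H_i$ are fixed and known, the noise $\vec Z$ is
standard Gaussian, and user $i$ has power $P_i$ and any number of
antennas. The capacity region is the union of the polymatroids with rank
functions
\begin{equation}
 S\mapsto\ln\det\Big(I+\sum_{i\in S}H_iQ_iH_i^T\Big),
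 \qquad Q_i\succeq0,\quad \tr Q_i\le P_i;
 \label{eq:MIMO}
\end{equation}
see~\cite{YRBC}. We have dropped the usual factor $1/2$, which only
changes the unit of rate. The union is convex because $\ln\det$ is
concave.

Let $\beta_{MM}(K,L)$ and $\beta_{PF}(K,L)$ be the suprema of
$\beta(\vec r^{MM})$ and $\beta(\vec r^{PF})$ over all such channels.

\begin{theorem}
Let $M=\min\{K,L\}$. Then
\[
 2-\frac{3}{\sqrt M}\ \le\ \beta_{MM}(K,L)\ \le\ 2-\frac1{4\sqrt M},
\]
and, as $M\to\infty$,
\[
 \beta_{PF}(K,L)=(1+o(1))\frac{\ln M}{\ln\ln M}.
\]
The lower bound for max-min fairness needs at most two antennas per
user. The lower bound for proportional fairness needs at most three, and
it holds already for the minimum rate $\sigma_1$.
\label{thm:main}
\end{theorem}

The upper bounds are Theorems~\ref{thm:MM} and~\ref{thm:PF} below, and
the lower bounds are Examples~1 and~2. Table~\ref{table} places them
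beside the polymatroid case and the general model of the next section.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
Region & Max-min & PF\\
\hline\hline
Polymatroid (known) & $1$ & $1$\\
\hline
Gaussian MAC, $M=\min\{K,L\}$ & $2-\Theta(M^{-1/2})$ &
 $(1+o(1))\ln M/\ln\ln M$\\
\hline
Submodular system, $K$ users & $2-o(1)$, at most $2$ &
 $(1+o(1))\ln K/\ln\ln K$\\
\hline
\end{tabular}
\end{center}
\caption{Worst-case fairness factors. The Gaussian examples give the
lower bounds in both of the last two rows.}
\label{table}
\end{table}

\section{Multiple-Access Channels}
\label{sec:MAC}

Let $\cC$ be a closed convex cone in a Euclidean space. Let
$F:\cC\to\mathbb{R}_+$ be continuous, with $F(0)=0$ and
\begin{equation}
 0\le F(x+y+z)-F(x+y)\le F(x+z)-F(x)
 \qquad\text{for all }x,y,z\in\cC.
 \label{eq:DR}
\end{equation}
User $i$ selects an input $a_i$ from a nonempty compact set
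$\cA_i\subseteq\cC$. A {\em profile} is a tuple $a=(a_1,\ldots,a_K)$ of
inputs, and we write $a(S)=\sum_{i\in S}a_i$. By~\eqref{eq:DR},
$g_a(S)=F(a(S))$ is a rank function. We call these data a {\em
submodular system}. Its region is the compact convex set
\[
 \cR=\operatorname{conv}\bigcup_a\cP(g_a).
\]
Put $f(S)=\max_a g_a(S)$, which is the maximum of $\vec r(S)$ over
$\cR$. The users in a subset $B$ form a submodular system of their own,
whose region is the projection of $\cR$ onto the coordinates in~$B$.

User $i$ is {\em rigid} if some $\bar a_i\in\cA_i$ satisfies
$\bar a_i-b\in\cC$ for all $b\in\cA_i$. Replacing $\cA_i$ by
$\{\bar a_i\}$ then changes neither $\cR$ nor $f$. Let $J$ be the set of
users that are not rigid.

The model covers the following regions.
\begin{enumerate}
\item {\em Every polymatroid $\cP(g)$.} Take $\cC=\mathbb{R}_+^K$, and
let $\cA_i$ contain only the $i$th unit vector. Let $F(x)$ be the
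expected value of $g$ on a random set that contains each $i$
independently with probability $\min\{x_i,1\}$. Here $J=\emptyset$.
\item {\em The Gaussian MAC~\eqref{eq:MIMO}.} Take the cone of positive
semidefinite $L\times L$ matrices, $F(X)=\ln\det(I+X)$, and
$\cA_i=\{H_iQH_i^T:Q\succeq0,\ \tr Q\le P_i\}$. Condition~\eqref{eq:DR}
holds because the gradient $(I+X)^{-1}$ is positive definite and
decreases with $X$. Single-antenna users are rigid.
\item {\em The finite-state fading MAC with power control}~\cite{TH}.
Take $F(x)=\sum_\nu\pi_\nu\ln(1+x_\nu)$, where $\pi_\nu$ is the
probability of state $\nu$. The set $\cA_i$ consists of the vectors of
received powers allowed by the average power constraint of user~$i$.
\end{enumerate}
Below, ``the Gaussian MAC'' always means the second case.

The next lemma compares a maximizer of a weighted sum rate with the best
that a group of users could do alone. The lemma after it is a sharper
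form for Gaussian channels. Both are proved in the Appendix.

\begin{lemma}
In a submodular system, let $\vec r^*$ maximize $\vec w\cdot\vec r$ over
$\cR$, where all $w_i>0$. Put $S_t=\{i:w_i>t\}$. For every $t\ge0$ and
$S\subseteq S_t$,
\[
 f(S)\le\vec r^*(S_t)+\sum_{i\in S\cap J}\frac{w_i}{w_i-t}\,r_i^*.
\]
\label{lem:dev}
\end{lemma}

\begin{lemma}
In the Gaussian MAC, let $\vec w$, $\vec r^*$ and $S_t$ be as above, and
choose a profile $a$ with $\vec r^*\in\cP(g_a)$. Put
$G_t=(I+a(S_t))^{-1}$. Then $F(a(S_t))=\vec r^*(S_t)$ for all $t\ge0$.
For $b_i\in\cA_i$ and $0\le t<w_i$,
\begin{equation}
 (w_i-t)\tr(G_tb_i)\le\int_0^{w_i}\tr(G_sa_i)\,ds\le w_ir_i^*.
 \label{eq:KKT}
\end{equation}
For all $Y\succeq0$ and $t\ge0$,
\begin{equation}
 F(Y)\le\vec r^*(S_t)+
 L\ln\Big(1+\frac{\tr(G_tY)-\tr(G_t\,a(S_t))}{L}\Big).
 \label{eq:AMGM}
\end{equation}
\label{lem:gauss}
\end{lemma}

\subsection{Max-min Fair Rate Allocation}

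All Pareto optimal points of a polymatroid achieve the sum capacity. The
following proposition, also proved in the Appendix, takes the place of
this fact.

\begin{proposition}
Let $\vec r^*$ be Pareto optimal in the region of a submodular system,
and put $R=\vec r^*(\Omega)$. Then $f(\Omega)\le R+\vec r^*(J)$. In the
Gaussian MAC, with $M=\min\{K,L\}$, we also have
\[
 f(\Omega)\le\Big(2-\frac1{4\sqrt M}\Big)R
 \qquad\text{and}\qquad
 f(\Omega)\le R+L\ln\Big(1+\frac RL\Big).
\]
\label{prop:pareto}
\end{proposition}

\begin{theorem}
In a submodular system, let $\vec r\in\cR$ and $1\le k\le K$, and put
$\sigma_k^*=\sigma_k(\vec r^{MM})$. Then
\begin{equation}
 \sigma_k(\vec r)\le\sigma_k^*+\min\{\sigma_k^*,\ \vec r^{MM}(J)\}.
 \label{eq:MM}
\end{equation}
In particular $\beta(\vec r^{MM})\le2$. In the Gaussian MAC, we also
have
\begin{equation}
 \sigma_k(\vec r)\le\Big(2-\frac1{4\sqrt M}\Big)\sigma_k^*
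 \qquad\text{and}\qquad
 \sigma_k(\vec r)\le\sigma_k^*+L\ln\Big(1+\frac{\sigma_k^*}L\Big).
 \label{eq:MMgauss}
\end{equation}
\label{thm:MM}
\end{theorem}

When $J=\emptyset$, inequality~\eqref{eq:MM} is the theorem of Shum and
Sung. The last inequality shows that the relative loss in the Gaussian
MAC tends to zero as $\sigma_k^*/L$ grows.

\begin{proof}
Write $\vec r^*=\vec r^{MM}$, and call a set of the form
$B=\{i:r_i^*\le\lambda\}$ a level set. The restriction of $\vec r^*$ to
a nonempty level set $B$ is Pareto optimal in the system formed by $B$.
Otherwise, some $\vec r'\in\cR$ would be at least $\vec r^*$ on $B$,
with $r_i'>r_i^*$ for some $i\in B$. Max-min fairness would give a $j$
with $r_j'<r_j^*\le r_i^*$. This $j$ would belong to $B$, a
contradiction. Proposition~\ref{prop:pareto} therefore gives
\begin{equation}
 \vec r(B)\le f(B)\le\vec r^*(B)+\vec r^*(B\cap J)
 \label{eq:level}
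\end{equation}
for every level set, including the empty one.

Take consecutive level sets $B\subset B'$ with $|B|<k\le|B'|$, and put
$\theta=(k-|B|)/(|B'|-|B|)$. Average $\vec r(S)$ over all $k$-element
sets $S$ with $B\subseteq S\subseteq B'$. As $\vec r^*$ is constant on
$B'\setminus B$, we get
\[
 \sigma_k(\vec r)\le(1-\theta)\,\vec r(B)+\theta\,\vec r(B'),
 \qquad
 \sigma_k^*=(1-\theta)\,\vec r^*(B)+\theta\,\vec r^*(B').
\]
By~\eqref{eq:level}, the difference $\sigma_k(\vec r)-\sigma_k^*$ is at
most $(1-\theta)\vec r^*(B\cap J)+\theta\,\vec r^*(B'\cap J)$. This is
bounded both by $\sigma_k^*$ and by $\vec r^*(J)$, which
proves~\eqref{eq:MM}.

For~\eqref{eq:MMgauss}, use the Gaussian bounds of
Proposition~\ref{prop:pareto} in place of~\eqref{eq:level}. The first
applies because $\min\{|B|,L\}\le\min\{|B'|,L\}\le M$. The second
applies because $R+L\ln(1+R/L)$ is concave in $R$.
\end{proof}

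Proposition~\ref{prop:pareto}, Theorem~\ref{thm:MM}
and~\eqref{eq:utility} have the following consequence.

\begin{corollary}
In a submodular system, both fair points achieve at least half of the
sum capacity. Moreover, $U(\vec r^{MM})\ge U(\vec r/2)$ for all
$\vec r\in\cR$ and all symmetric, nondecreasing and concave $U$. In
particular, the geometric mean of the max-min fair rates is at least
half that of the PF rates.
\end{corollary}

Our examples use parallel subchannels. Each subchannel is a receive
antenna. A user has one transmit antenna for each subchannel available
to it, and that antenna reaches no other subchannel. By Hadamard's
inequality, diagonal covariance matrices suffice. An input is thus a
vector of received powers, and $F(x)=\sum_n\ln(1+x_n)$. All gains below
are power gains, and surplus receive antennas get no signal.

\paragraph{Example 1}
We prove the lower bound on $\beta_{MM}(K,L)$. It is trivial for $M=1$,
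so let $n=M-1\ge1$. Define the nondecreasing sequence
\[
 \rho_1=\cdots=\rho_n=1/\sqrt n,\qquad \rho_M=1,\qquad
 \rho_i=\sqrt n+1\quad(M<i\le K),
\]
and put $R_i=\rho_1+\cdots+\rho_i$, with $R_0=0$. Every user has unit
power. User $i$ has gain $e^{R_i}-e^{R_{i-1}}$ on a common subchannel.
Each user $i\le n$ also has a private subchannel with gain
$c=1-e^{-1/\sqrt n}$. There are $M$ subchannels in all.

Let $a^*$ be the profile that puts all power on the common subchannel.
Then $g_{a^*}(\{1,\ldots,i\})=R_i$, so the vector $\boldsymbol\rho$ is
achievable by Lemma~\ref{lem:greedy}. We claim that it is max-min fair.

Let $\vec r\in\cP(g_a)$, and suppose that $r_j=\rho_j$ and $a_j=a_j^*$
for all $j<i$. If user $i$ spends power $p$ on its private subchannel,
with $p=0$ when it has none, then
\[
 r_i\le g_a(\{1,\ldots,i\})-R_{i-1}
 \le\rho_i+\ln(1-pc)+\ln(1+pc)\le\rho_i .
\]
Equality throughout forces $a_i=a_i^*$. By induction, an achievable
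$\vec r\ne\boldsymbol\rho$ has $r_j<\rho_j$ at the first index $j$ where
the two vectors differ. If $r_i>\rho_i$, then $j<i$, and so
$r_j<\rho_j\le\rho_i$. This proves the claim, and
$\sigma_M(\vec r^{MM})=\sqrt n+1$.

Now move users $1,\ldots,n$ to their private subchannels, and take the
successive increments in the natural order. Each of these users gets
$\ln(1+c)\ge n^{-1/2}-n^{-1}$. User $M$ gets
$\ln(1+e^{\sqrt n}(e-1))$, which lies between $\sqrt n$ and $\sqrt n+1$.
The later users see less interference than before, so each gets at least
$\sqrt n+1$. The first $M$ rates are therefore the smallest, and their
sum is at least $2\sqrt n-1$. Hence
\[
 \beta(\vec r^{MM})\ge\frac{2\sqrt n-1}{\sqrt n+1}\ge2-\frac3{\sqrt M}.
\]
For $K=L=2$, the max-min fair point is $(1,1)$, while the second
allocation is approximately $(0.49,1.74)$. Thus the max-min fair point
can miss the sum capacity already with two users.

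\subsection{Proportional Fair Rate Allocation}

\begin{theorem}
Let $0<\epsilon\le1$, and let $m$ be a positive integer. The bound
\[
 \beta(\vec r^{PF})\le(1+\epsilon)(m+4)+3
\]
holds in each of the following cases:
\begin{enumerate}
\item in a submodular system with $K\le m!\,\epsilon^m$ users;
\item in a Gaussian MAC with $L\le m!\,\epsilon^m$ receive antennas and
any number of users.
\end{enumerate}
\label{thm:PF}
\end{theorem}

For fixed $\epsilon$, the least $m$ with $m!\,\epsilon^m\ge M$ is
$(1+o(1))\ln M/\ln\ln M$. Since $\epsilon$ is arbitrary, this gives the
upper bounds in the last column of Table~\ref{table}.

\begin{proof}
Put $\vec r^*=\vec r^{PF}$, $h=1+\epsilon$ and $\beta=(m+4)h+3$. For
$\vec x\in\mathbb{R}_+^K$,
\[
 \sigma_k(\vec x)=\max_{\tau\ge0}
 \Big\{\sum_i\min\{\tau,x_i\}-(K-k)\tau\Big\}.
\]
It is therefore enough to show that, for every $\tau>0$ and
$\vec r\in\cR$,
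\begin{equation}
 \sum_i\min\{\tau,r_i\}\le\sum_i\min\{\tau,\beta r_i^*\}.
 \label{eq:goal}
\end{equation}

Fix $\tau$ and set $w_i=\tau/r_i^*$. Then $\vec r^*$ maximizes
$\vec w\cdot\vec r$, so Lemma~\ref{lem:dev} applies, as does
Lemma~\ref{lem:gauss} in the Gaussian case. Write $V(t)=\vec r^*(S_t)$,
a bounded nonincreasing function. Call a number $s\le\beta$ {\em good}
if
\[
 f(S_s)\le\sum_{i\in S_s}\min\{w_i,\beta\}\,r_i^*.
\]
The $i$th term here equals $\min\{\tau,\beta r_i^*\}$. A user outside
$S_s$ has $w_i\le\beta$, and contributes the full amount $\tau$ to the
right side of~\eqref{eq:goal}. So~\eqref{eq:goal} holds as soon as one
good number exists.

By Lemma~\ref{lem:dev}, a number $s\le\beta$ is good if, for some
$t\in[0,s)$,
\begin{equation}
 \sum_{i\in S_s}\Big(\min\{w_i,\beta\}-\frac{w_i}{w_i-t}\Big)r_i^*
 \ \ge\ V(t).
 \label{eq:test}
\end{equation}
Suppose that no good number exists.

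\medskip\noindent{\em Case 1.}
Let $N_j$ be the number of users with $jh<w_i\le\beta$. For
$1\le j\le m+1$, take $t=jh$ and $s=t+h$ in~\eqref{eq:test}.

A user with $w_i>\beta$ has coefficient at least
$\beta-\beta/(\beta-t)\ge1$ on the left, and coefficient $1$ on the
right. A user with $s<w_i\le\beta$ contributes
$\tau(1-1/(w_i-t))\ge\tau\epsilon/h$ to the left. The users with
$t<w_i\le\beta$ together contribute at most $\tau N_j/(jh)$ to the
right. Since~\eqref{eq:test} fails,
\[
 N_j>j\epsilon N_{j+1}\qquad(1\le j\le m+1).
\]
The last of these inequalities gives $N_{m+1}\ge1$. The others then give
$K\ge N_1>m!\,\epsilon^m$, a contradiction.

\medskip\noindent{\em Case 2.}
We first show that $V(4)<4L$. Suppose not, and put $t_j=3+2^{-j}$ for
$j\ge0$. As $V$ is bounded, there is a least $j$ with
$V(t_{j+1})\le2V(t_j)$. Set $s=t_j$, $t=t_{j+1}$ and $y=V(s)/L$. The
choice of $j$ implies $y\ge2^{j+2}$. For any profile $b$,
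inequality~\eqref{eq:KKT} gives
\[
 \tr(G_t\,b(S_s))\le\frac{s}{s-t}V(s)\le2^{j+3}Ly\le2Ly^2.
\]
We have $\ln(1+2y^2)\le y$ for $y\ge4$. So~\eqref{eq:AMGM} yields
\[
 f(S_s)\le V(t)+L\ln(1+2y^2)\le3V(s).
\]
But $\min\{w_i,\beta\}\ge3$ on $S_s$, which makes $s$ good. This
contradiction shows that $V(4)<4L$.

Next, for $4\le j\le m+3$, take $t=jh$ and $s=t+h$ in~\eqref{eq:test}.
Every coefficient on the left is at least $s-s/h=(j+1)\epsilon$. Hence
$V(jh)>(j+1)\epsilon\,V((j+1)h)$. Putting $t=(m+4)h$ from now on, we
obtain
\[
 V(t)<\frac{4L}{\epsilon^m\,(m+4)!/4!}
 \le\frac{4L}{5\,m!\,\epsilon^m}<1.
\]

Finally, every eigenvalue of $I+a(S_t)$ is at least $1$, and their
product is $e^{V(t)}$. Therefore $G_t\succeq e^{-1}I$. Since
$\beta-t=3$, inequality~\eqref{eq:KKT} shows that every profile $b$
satisfies
\[
 F(b(S_\beta))\le\sum_{i\in S_\beta}\tr b_i
 \le e\sum_{i\in S_\beta}\frac{w_i}{w_i-t}\,r_i^*
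 \le\frac{e\beta}{3}V(\beta)\le\beta V(\beta).
\]
Thus $\beta$ is good, again a contradiction.
\end{proof}

The next example reverses the counting argument of Case~1. It has $m$
levels of users. Every user could obtain a rate close to $\epsilon$ if
the levels shifted together to other subchannels, but the PF allocation
gives the top level only $\epsilon/m$.

\paragraph{Example 2}
Fix $0<\epsilon<1/2$ and an integer $m\ge2$. Put
\[
 d=\lceil\epsilon^{-2}\ln(m/\epsilon)\rceil,\qquad
 X=e^{d\epsilon^2}-1,\qquad
 y_j=e^{(\epsilon-\epsilon^2)/j}-1\quad(1\le j\le m).
\]
Start with one {\em home} subchannel of level $m$. For each home
subchannel of level $j$, create $jd$ users of level $j$ who share it.
For each user of level $j\ge2$, create a new home subchannel of level
$j-1$, called the {\em target} of that user. Every user also has a
private subchannel. The number of users is $K_0\le m\cdot m!\,d^m$, and
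there are at most $2K_0$ subchannels. A user has access only to its
home, its private subchannel and its target, if it has one.

We specify the intended allocation first and choose the gains afterwards.
In the profile $a$, a user $i$ of level $j$ has received power $X/(jd)$
at home, $y_j$ on its private subchannel and $0$ on its target. Divide
the sum rate $d\epsilon^2$ of each home subchannel equally among its
users. This is feasible by the concavity of the logarithm, and gives
\[
 r_i^*=\frac{\epsilon^2}{j}+\frac{\epsilon-\epsilon^2}{j}
 =\frac\epsilon j .
\]
Set $w_i=j$. Under $a$, each subchannel carries users of one level only,
so $\vec r^*(S_t)=F(a(S_t))$ for all $t\ge0$.

For a tuple $b$ of received power vectors, let
$W(b)=\int_0^\infty F(b(S_t))\,dt$. This function is concave, and
$W(a)=\vec w\cdot\vec r^*$. Let $\pi_{in}$ be its partial derivative at
$a$ with respect to the received power of user $i$ on subchannel $n$.
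For a user of level $j$, the derivatives for the home, private and
target subchannels are, respectively,
\[
 \frac j{1+X},\qquad\frac j{1+y_j},\qquad
 1+\frac{j-1}{1+X}\le1+\epsilon .
\]
In the last expression, the target carries power $X$ for $t<j-1$ and is
empty for $j-1\le t<j$. Define $p_i=\sum_n\pi_{in}a_{in}$. The private
subchannel alone gives
\[
 p_i\ge j\big(1-e^{-(\epsilon-\epsilon^2)/j}\big)\ge z,
 \qquad\text{where } z=1-e^{-(\epsilon-\epsilon^2)}.
\]

Give user $i$ unit power, and gain $p_i/\pi_{in}$ on each of its
subchannels. Its power constraint is then
$\sum_n\pi_{in}b_{in}\le p_i$, which $a_i$ meets with equality. Thus
$\nabla W(a)\cdot(b-a)\le0$ for all feasible $b$, and $a$ maximizes $W$.
By Lemma~\ref{lem:greedy}, $\vec r^*$ maximizes $\vec w\cdot\vec r$ over
the capacity region. Since $w_i=\epsilon/r_i^*$, it is the PF point. Its
minimum rate is $\epsilon/m$.

Alternatively, let every user of level at least $2$ put all its power on
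its target. Let every user of level $1$ use only its private subchannel,
with received power $y_1\ge z$. No subchannel is now shared, and every
rate is at least
\[
 \ln\Big(1+\frac z{1+\epsilon}\Big)=\epsilon\,(1-O(\epsilon)),
\]
with an absolute implied constant. The ratio of the minimum rates is
therefore at least $(1-O(\epsilon))m$.

Given $K$ and $L$ with $M$ large, choose the largest $m$ for which
$2m\cdot m!\,d^m+1\le M$. For fixed $\epsilon$ we have $d=O(\ln m)$, and
hence $m=(1+o(1))\ln M/\ln\ln M$. Place the remaining $K-K_0$ users on
one additional subchannel, with enough power for all of them to have
rate $\epsilon$. The capacity region becomes a Cartesian product, so the
PF rates of the first $K_0$ users are unchanged and the ratio bound
persists. Since $\epsilon$ is arbitrary, this proves the lower bound on
$\beta_{PF}(K,L)$ and completes the proof of Theorem~\ref{thm:main}.

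\section{Conclusion}

In a polymatroid, max-min and proportional fairness select the same
point, which is optimal in every partial sum of the ordered rates. When
users can choose their inputs, the max-min fair point retains this
optimality up to a factor of two. The PF point can lose a factor of
$(1+o(1))\ln K/\ln\ln K$, and no more. In the Gaussian MAC, the
worst-case loss of each criterion is governed by the smaller of the
number of users and the number of receive antennas. We have not
determined the constant in the term of order $M^{-1/2}$ for max-min
fairness.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
We may assume that each rigid user has only one input. The point
$\vec r^*$ is a convex combination of maximizers of $\vec w\cdot\vec r$,
each lying in some $\cP(g_a)$. The right side of the claimed inequality
is linear in $\vec r^*$, so we may assume that $\vec r^*\in\cP(g_a)$.

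Write $x_s=a(S_s)$. By Lemma~\ref{lem:greedy}, the profile $a$ maximizes
$W(b)=\int_0^\infty F(b(S_s))\,ds$, and
\[
 \int_0^\infty\vec r^*(S_s)\,ds=\vec w\cdot\vec r^*
 =\int_0^\infty F(x_s)\,ds.
\]
Both integrands are right-continuous step functions, and
$\vec r^*(S_s)\le F(x_s)$. They are therefore equal for every $s\ge0$.
For $i\in S_s$ we also have
$\vec r^*(S_s\setminus\{i\})\le F(x_s-a_i)$, so
\begin{equation}
 F(x_s)-F(x_s-a_i)\le r_i^*.
 \label{eq:marginal}
\end{equation}

Let $b$ be any profile and let $i\in S_t$. Replacing $a_i$ by $b_i$ does
not increase $W$. Hence
\[
 \int_0^{w_i}\big[F(x_s-a_i+b_i)-F(x_s-a_i)\big]ds
 \le\int_0^{w_i}\big[F(x_s)-F(x_s-a_i)\big]ds\le w_ir_i^*.
\]
The first integrand is nonnegative. For $t\le s<w_i$ we have
$x_t-(x_s-a_i)\in\cC$, so by~\eqref{eq:DR} that integrand is at least
$F(x_t+b_i)-F(x_t)$. It follows that
\[
 F(x_t+b_i)-F(x_t)\le\frac{w_i}{w_i-t}\,r_i^*.
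\]
The inputs of the rigid users in $S$ are already contained in the sum
$x_t$. Using~\eqref{eq:DR} again,
\[
 F(b(S))\le F(x_t+b(S\cap J))
 \le F(x_t)+\sum_{i\in S\cap J}\big[F(x_t+b_i)-F(x_t)\big].
\]
Substitute the preceding bound and maximize over $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
As in the previous proof, $a$ maximizes $W$, we have
$F(x_s)=\vec r^*(S_s)$, and~\eqref{eq:marginal} holds. The set $\cA_i$
is convex, so differentiating $W$ in the direction $b_i-a_i$ gives
\[
 \int_0^{w_i}\tr(G_sb_i)\,ds\le\int_0^{w_i}\tr(G_sa_i)\,ds.
\]
The first inequality in~\eqref{eq:KKT} follows because $G_s\succ0$, and
$G_s\succeq G_t$ for $s\ge t$. For $s<w_i$, concavity of $F$ gives
$\tr(G_sa_i)\le F(x_s)-F(x_s-a_i)\le r_i^*$, which yields the second.

The matrix $G_t(I+Y)$ has positive eigenvalues. By the AM-GM inequality,
\[
 F(Y)-F(x_t)=\ln\det\big(G_t(I+Y)\big)
 \le L\ln\frac{\tr G_t+\tr(G_tY)}L .
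\]
Since $\tr G_t=L-\tr(G_tx_t)$, this is~\eqref{eq:AMGM}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pareto}]
All three bounds are continuous in $\vec r^*$. By Lemma~\ref{lem:ABB},
we may assume that $\vec r^*$ maximizes $\vec w\cdot\vec r$ with all
$w_i>0$. The first bound is then Lemma~\ref{lem:dev} with $t=0$ and
$S=\Omega$.

In the Gaussian case, relabel the users so that $w_1\ge\cdots\ge w_K$,
and take $a$ as in Lemma~\ref{lem:gauss}. Put $D_0=I$ and
$D_i=I+a_1+\cdots+a_i$. Then $G_0=D_K^{-1}$, and $G_s\preceq D_i^{-1}$
for $s<w_i$. So~\eqref{eq:KKT} with $t=0$ gives
$\tr(G_0b_i)\le\tr(D_i^{-1}a_i)$ for every $b_i\in\cA_i$.
By~\eqref{eq:AMGM},
\begin{equation}
 f(\Omega)\le R+L\ln(1+E/L),\qquad
 E=\sum_{i=1}^K\tr(D_i^{-1}a_i)-\tr(I-D_K^{-1}).
 \label{eq:E}
\end{equation}

Let $u_{i1}\ge\cdots\ge u_{iL}\ge0$ be the logarithms of the eigenvalues
of $D_{i-1}^{-1}D_i$, and put $T_\ell=\sum_iu_{i\ell}$. Then
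\[
 \sum_\ell T_\ell=R,\qquad
 \tr(D_i^{-1}a_i)=\sum_\ell(1-e^{-u_{i\ell}}).
\]
Horn's inequality~\cite[9.H.1]{MOA} says that the vector of logarithms
of the singular values of a product of invertible matrices is majorized
by the sum of the corresponding vectors of the factors, each sorted in
decreasing order. Apply it to
\[
 D_K^{1/2}=(D_0^{-1/2}D_1^{1/2})(D_1^{-1/2}D_2^{1/2})\cdots
 (D_{K-1}^{-1/2}D_K^{1/2}).
\]
It shows that the logarithms of the eigenvalues of $D_K$ are majorized
by $(T_1,\ldots,T_L)$. As $1-e^{-x}$ is concave,
$\tr(I-D_K^{-1})\ge\sum_\ell(1-e^{-T_\ell})$. Jensen's inequality over
$i$ now gives
\begin{equation}
 E\le\sum_\ell\psi(T_\ell),\qquad
 \psi(T)=K(1-e^{-T/K})-(1-e^{-T}).
 \label{eq:psi}
\end{equation}

We first bound the loss in terms of $K$. For $x\ge0$ we have
$x/(1+x)\le1-e^{-x}\le2x/(2+x)$. Consequently,
\begin{align*}
 \psi(T)&\le T-\frac T{1+T}\le\Big(1-\frac1{1+\sqrt K}\Big)T
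 &&\text{if }T\le\sqrt K,\\
 \psi(T)&\le\frac{2T}{2+T/K}\le\Big(1-\frac1{1+2\sqrt K}\Big)T
 &&\text{if }T\ge\sqrt K.
\end{align*}
Thus $f(\Omega)\le R+E\le(2-1/(4\sqrt K))R$.

For the bounds in terms of $L$, note that $1-e^{-x}$ is subadditive on
$\mathbb{R}_+$. So~\eqref{eq:psi} implies $E\le R-(1-e^{-R})\le R$.
With~\eqref{eq:E}, this proves $f(\Omega)\le R+L\ln(1+R/L)$. If
$R\le\sqrt L$, then
\[
 f(\Omega)-R\le E\le\Big(1-\frac1{1+\sqrt L}\Big)R.
\]
If $R\ge\sqrt L$, we use $\ln(1+x)\le x/\sqrt{1+x}$ for $x\ge0$, and
$(1+x)^{-1/2}\le1-x/4$ for $0\le x\le1$, to get
\[
 f(\Omega)-R\le\frac R{\sqrt{1+R/L}}\le\frac R{\sqrt{1+L^{-1/2}}}
 \le\Big(1-\frac1{4\sqrt L}\Big)R.
\]
In both cases $f(\Omega)\le(2-1/(4\sqrt L))R$. Together with the bound
in terms of $K$, this completes the proof.
\end{proof}

\end{document}
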